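# Non-parametric Hammerstein system identification when the state dimension is large

Claude

*Autonomous unpublished manuscript*

The non-linear characteristic of a stationary Hammerstein system with a $d$-dimensional white input and Gaussian noises is estimated at a point from $n$ observations. The characteristic is bounded, Lipschitz and known at two other points, and the input density is bounded below near all three. The linear subsystem ranges over all stable systems with state dimension $s$ and unit feedthrough, with no bound on gain and no stability margin. It is shown that uniformly consistent identification is impossible for $s\ge(1+\varepsilon)\sqrt{n\log n}$. If the linear subsystem is known, this threshold is exact, including its constant. If it is unknown and $s\le n^{1/2-\varepsilon}$, the minimax error is of exact order $(s/(n\log 2s))^{1/(2+d)}$. This order is attained by a kernel estimate applied to an adaptively filtered output.

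## 1. Introduction

A Hammerstein system is a memoryless non-linearity $m$ followed by a linear dynamical subsystem. Greblicki and Pawlak (1987) recovered a Lipschitz $m$ at the rate $n^{-1/(2+d)}$ by kernel regression. They admitted any asymptotically stable state equation with unit feedthrough and a state of unknown dimension. The exponent is optimal already in the absence of dynamics (Stone 1980). The constant, however, depends on the energy of the weighting sequence, which is unbounded even among first-order systems. We ask what can be guaranteed for their whole class of linear subsystems, in terms of the state dimension $s$ alone.

Under the assumptions of §2, a record of length $n$ turns out to be worth $n(\log 2s)/s$ observations of a memoryless system in the worst case. This holds for $s\le n^{1/2-\varepsilon}$, whether or not the dynamics are known. Slightly above $\sqrt n$ the remaining information disappears. For known dynamics and $s\sim\lambda\sqrt{n\log n}$, the record is worth $n^{\min(1/2,\,1-\lambda^2)+o(1)}$ observations if $0<\lambda<1$, and no estimate is consistent if $\lambda>1$. Counting parameters would have placed the limit near $s=n$.

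The non-parametric theory collected by Greblicki and Pawlak (2008) treats a fixed linear subsystem. So does the work of Linton and Mammen (2008) on filtering before smoothing. For linear systems, Simchowitz *et al.* (2019) removed the stability margin by prefiltering, with bounds that still depend on the size of a realization. Tsiamis and Pappas (2021) and Bakshi *et al.* (2023) gave lower bounds for learning state-space matrices. Our lower bounds hold even when those matrices are given. We know of no published bounds for the non-linearity which are uniform in the present sense.

Several tools are borrowed. The examples rest on polynomials with a multiple zero at 1, for which the square-root scale is familiar (Borwein *et al.* 1999). Small multiples of a given polynomial were studied by Dégot (1997), and we construct ours by discretizing a potential in the manner of Totik (1994). The algorithm starts from a version of Capon's (1969) filter. Comparing two filters through their product is a device from adaptive denoising (see Ostrovskii 2024). The main step of its analysis, Lemma 7, uses a difference-set argument in the spirit of Steinhaus (1920) to show that this data-dependent filter acts almost exactly as a fixed linear one.

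## 2. Problem statement and preliminaries

The system is in its stationary regime and obeys

$$W_t=m(U_t)+\xi_t,\qquad X_{t+1}=\mathsf AX_t+\mathsf bW_t,\qquad Y_t=\mathsf c^TX_t+W_t+\eta_t .$$

The sequences $\{U_t\}$, $\{\xi_t\}$ and $\{\eta_t\}$ are i.i.d. and mutually independent. The input has a density $f$ on $\mathbb R^d$. The noises are centred Gaussian with fixed variances $\sigma_\xi^2,\sigma_\eta^2>0$. The matrix $\mathsf A$ is $s\times s$ and asymptotically stable. We observe $(U_t,Y_t)$ for $1\le t\le n$.

A series $q(z)=\sum q_iz^i$ acts on sequences by $(qy)_t=\sum q_iy_{t-i}$. Thus $Y=GW+\eta$, where $G=\sum_{i\ge0} g_iz^i$ ranges over

$$\mathcal G_s=\{B/A:\ A,B\text{ real of degree}\le s,\ A(0)=B(0)=1,\ A(z)\ne0\text{ for }|z|\le1\}.$$

Fix points $u,v$ and $r>0$ such that the Euclidean balls of radius $r$ about $0,u,v$ are disjoint. Fix $\beta\ge1$ and $f_0>0$, the latter at most the reciprocal of the total volume of the balls. We assume throughout that

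$$f\ge f_0\text{ on the three balls},\qquad |m|\le\beta,\qquad |m(x)-m(y)|\le\beta\|x-y\|/r, \tag{1}$$

$$m(0)=0,\qquad m(v)=1. \tag{2}$$

Calibration at two points, as in (2), is suggested in the concluding section of Greblicki and Pawlak (1987).

Let $R(n,s)$ be the infimum of the numbers $b$ for which some estimate satisfies $\Pr\{|\hat m-m(u)|>b\}\le1/4$ for all such $f,m$ and all $G\in\mathcal G_s$. Define $R^*(n,s)$ in the same way, but allow the estimate to use $G$. Clearly $R^*\le R$.

The constants $c,C>0$, those implicit in $O$, $\lesssim$ and $\asymp$, and the meaning of "large $n$" depend only on $d,r,\beta,f_0,\sigma_\xi,\sigma_\eta$ and on the parameters $\varepsilon,a$ where these occur. For functions of $z$, integrals, measures and norms refer to the unit circle with total mass one. We write

$$\chi[G]=|G|^2/(1+|G|^2).$$

Given numbers $Z_t$, $t\in I$, and $h>0$, let $\hat\psi(x)$ be the average of $Z_t$ over those $t\in I$ for which $\|U_t-x\|\le h$. All our estimates have the form

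$$\hat m=\frac{\hat\psi(u)-\hat\psi(0)}{\hat\psi(v)-\hat\psi(0)}. \tag{3}$$

Undefined expressions are set to zero.

## 3. Limits of identification

**Theorem 1**

Let the assumptions of §2 hold.

(a) For large $n$ and $1\le s\le2\sqrt{n\log n}$,

$$R^*(n,s)\ge c\min\{1,n_s^{-1/(2+d)}\},\qquad n_s=n\min\Big\{\frac{\log 2s}{s},\,e^{-s^2/n}\Big\}.$$

(b) If $s^2/n-\log n\to\infty$, there are $f$, $G\in\mathcal G_s$ and two admissible characteristics, differing by $1/2$ at $u$, for which the total variation distance between the laws of the observations tends to zero. In particular, $R^*(n,s)\ge1/4$ eventually.

These bounds are attained when the linear subsystem is known.

**Theorem 2**

Let the assumptions of §2 hold.

(a) For some $c_0>0$, all large $n$ and $1\le s\le c_0\sqrt{n\log n}$,

$$R^*(n,s)\asymp\Big(\frac{s}{n\log 2s}\Big)^{1/(2+d)}.$$

(b) If $s/\sqrt{n\log n}\to\lambda\in(0,1)$, then

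$$R^*(n,s)=n^{-\min(1/2,\,1-\lambda^2)/(2+d)+o(1)}.$$

The proofs are given in §§5 and 6.

## 4. Non-linear subsystem identification under unknown dynamics

Fix $0<\varepsilon<1/2$ and put

$$L=\lfloor n^{1-\varepsilon}\rfloor,\qquad D=\lfloor n^{1-2\varepsilon/3}\rfloor,\qquad \delta=n^{-\varepsilon/3},\qquad p=\lceil100/\varepsilon\rceil .$$

Note that $L/D\asymp\sqrt{D/n}\asymp\delta$. The index $j$ runs over the integers with $\pi/L\le2\pi j/D\le\pi-\pi/L$. Let $z_j=e^{2\pi\mathrm ij/D}$, and let

$$F_j(z)=D^{-1}\sum_{|i|<D}(1-|i|/D)(z/z_j)^i$$

be the Fejér filter at $z_j$. Let $I_1$ and $I_2$ be the sets of integers in $(n/8,3n/8]$ and $(5n/8,7n/8]$.

*Step 1: separation of frequency bands.* Since the gain is unbounded, no fixed filter prevents leakage between bands. For $k=1,2$, let $\mathcal Q_{jk}$ be the set of complex polynomials $q$ with

$$\deg q\le kL,\qquad q(1)=0,\qquad q(z_j)=1,\qquad\|q\|_\infty\le3^k .$$

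This set is compact and convex. It contains $(1-z^i)/(1-z_j^i)$, where $i=\lceil D/4j\rceil$. For a real vector $y=(y_t)_{|t|\le2pD}$, put

$$[qy]_k=\max_{-2pD+kL\le t\le2pD}|(qy)_t|,\qquad T_{jk}(y)=\min_{q\in\mathcal Q_{jk}}[qy]_k .$$

Let $\hat q$ be the polynomial of least $L_2$ norm attaining $T_{j2}(y)$. Writing $q^\sharp=1-(1-q)^p$ and $Y^{(t)}=(Y_{t+i})_{|i|\le2pD}$, define

$$\kappa_j(y)=(F_j^p\hat q^\sharp y)_0,\qquad \hat Y_j(t)=\kappa_j(Y^{(t)}),\qquad V_j=F_j^p\hat Y_j .$$

*Step 2: weighting of the bands.* Let $S_j=\hat\psi(v)-\hat\psi(0)$ be computed from the sequence $F_jV_j$ on $I_1$, with bandwidth $r/4\beta$. Let

$$\Pi_j=\frac D{|I_1|}\sum_{t\in I_1}|V_j(t)|^2+n^{-2}T_{j1}^2(Y^{(\lfloor n/4\rfloor)}).$$

Put $\rho_j=DS_j/\sqrt{\Pi_j}$ if the modulus of this number lies in $[\sqrt\delta,\log n]$, and $\rho_j=0$ otherwise.

*Step 3: regression.* Apply (3) on $I_2$ with

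$$Z=\operatorname{Re}\sum_jc_jF_jV_j,\qquad c_j=\frac{\bar\rho_j}{\sqrt{\Pi_j}},\qquad h=(n\Lambda)^{-1/(2+d)},\qquad\Lambda=\frac1D\sum_j|\rho_j|^2 .$$

The algorithm does not use $s$, $G$, $f$ or the noise variances.

**Theorem 3**

Let the assumptions of §2 hold and let $0<\varepsilon<1/2$. For large $n$, every $1\le s\le n^{1/2-\varepsilon}$ and every $G\in\mathcal G_s$, the above estimate satisfies

$$\Pr\Big\{|\hat m-m(u)|>C\Big(\frac{s}{n\log 2s}\Big)^{1/(2+d)}\Big\}\le\frac14 .$$

Hence, by Theorem 1, $R(n,s)\asymp(s/(n\log 2s))^{1/(2+d)}$ in this range.

The proof is given in §7.

## 5. Proof of Theorem 1

For $0\le s\le\ell$, let $\Omega(\ell,s)=(\ell+s)!(\ell-s)!/\ell!^2$.

**Lemma 1**

Let $1\le s\le\ell$ and $\Omega=\Omega(\ell,s)$.

(a) There is a real polynomial $\varphi$ of degree less than $s$ with $\varphi(0)=1$ and $\sum_{k=1}^\ell\varphi^2(-k)=1/(\Omega-1)$.

(b) There is a polynomial $\Psi$ of degree at most $\ell$, divisible by $(1-z)^s$, with $\Psi(0)=1$ and $\|\Psi\|_2^2=\Omega$.

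(c) $s^2/(\ell+\frac12)\le\log\Omega\le s^2/(\ell-s+1)$.

*Proof.* The discrete Chebyshev polynomial $t_j(x)$ is $j!$ times the $j$th forward difference of $\binom xj\binom{x-\ell}j$. For $j<\ell$ these polynomials are orthogonal on $\{0,\dots,\ell-1\}$, with squared norms $(\ell+j)!/((2j+1)(\ell-j-1)!)$ (Szegő 1975, §2.8). At $x=-1$ only one term of the difference is non-zero, and $|t_j(-1)|=(\ell+j)!/\ell!$.

Give the polynomials of degree less than $s$ the squared norm $\sum_{k=1}^\ell\varphi^2(-k)$. The functional $\varphi\mapsto\varphi(0)$ then has squared norm

$$\sum_{j<s}\frac{(2j+1)(\ell+j)!(\ell-j-1)!}{\ell!^2}=\sum_{j<s}[\Omega(\ell,j+1)-\Omega(\ell,j)]=\Omega-1 .$$

This proves (a). It also gives numbers $a_k$ with $\sum a_k^2=\Omega-1$ and $\varphi(0)+\sum_{k=1}^\ell a_k\varphi(-k)=0$ for all such $\varphi$. The polynomial $\Psi=1+\sum a_kz^k$ satisfies (b).

Finally, $\Omega=\prod_{i=1}^s(\ell+i)/(\ell-i+1)$. The logarithm of the $i$th factor lies between $(2i-1)/(\ell+\frac12)$ and $(2i-1)/(\ell-s+1)$, which yields (c). □

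Let $\Gamma$ be the matrix with columns $\Gamma_k=(g_{t-k})_{1\le t\le n}$, $-\infty<k\le n$, where $g_i=0$ for $i<0$. Put

$$\Sigma=\sigma_\xi^2\Gamma\Gamma^T+\sigma_\eta^2\mathsf I,\qquad\mathcal I(G)=\sum_{k=1}^n\Gamma_k^T\Sigma^{-1}\Gamma_k .$$

**Lemma 2**

Let $1\le s\le n$. Some $G\in\mathcal G_s$ has $\mathcal I(G)\lesssim ne^{-s^2/n}$, and some $G\in\mathcal G_s$ has $\mathcal I(G)\lesssim s+n(\log2s)/s$.

*Proof.* The choice $G=1$ settles the first claim for $s^2\le 2n$ and the second for $s=1$. Otherwise take $\varphi$ from Lemma 1(a), with $\ell$ chosen below, and write $\omega=1/(\Omega-1)$. For $0<\rho<1$ put

$$g_k=\rho^k\varphi(k),\qquad k\ge0 .$$

Then $G\in\mathcal G_s$, with $A=(1-\rho z)^s$. Let $\tilde\Gamma_k=(\rho^{t-k}\varphi(t-k))_{1\le t\le n}$, so that $\tilde\Gamma_k=\Gamma_k$ for $k\le0$.

For the first claim take $\ell=n$. Then $\omega\lesssim e^{-s^2/n}$ and $\|\Gamma_k-\tilde\Gamma_k\|^2\le\rho^{-2n}\omega$. The $s$th differences of $\varphi$ vanish, so for $1\le k\le n$ and each integer $b\ge n$,

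$$\tilde\Gamma_k=\sum_{i=1}^s(-1)^{i-1}\binom si\rho^{-ib}\,\Gamma_{k-ib}.$$

Average this identity over $b=n(s+1)^l$, $1\le l\le l_0$. Different values of $b$ use different columns, so the squared norm of the averaged coefficients has a limit at most $4^s/l_0$ as $\rho\to1$. Choose $l_0\ge4^s/\omega$ and then $\rho$ close to 1. We obtain $\Gamma_k=\Gamma x+y$ with $\|x\|^2,\|y\|^2\le2\omega$. Hence

$$\Gamma_k^T\Sigma^{-1}\Gamma_k\le\|x\|^2/\sigma_\xi^2+\|y\|^2/\sigma_\eta^2\lesssim\omega .$$

For the second claim take $\ell=\lfloor s^2/\log s\rfloor-1\ge s$, so that $\omega\le1/(s-1)$. Take $\rho^{-2\ell}\le2$. Cut $\{1,\dots,n\}$ into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. Let $\mathcal V$ be the space of vectors which on each interval equal $\rho^t$ times a polynomial of degree less than $s$.

The columns $\Gamma_k$, $k\le0$, belong to $\mathcal V$. For $k\ge1$, replacing $\Gamma_k$ by $\tilde\Gamma_k$ on the interval containing $k$ shows that $\operatorname{dist}^2(\Gamma_k,\mathcal V)\le2\omega$. The matrix $(\mathsf I+\Gamma\Gamma^T)^{-1}\Gamma\Gamma^T$ is dominated by both $\mathsf I$ and $\Gamma\Gamma^T$. Taking its trace over $\mathcal V$ and $\mathcal V^\perp$ separately gives

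$$\mathcal I(G)\lesssim s\lceil n/\ell\rceil+2n\omega\lesssim s+n(\log2s)/s.\qquad\square$$

*Proof of Theorem 1.* Let $f$ be uniform on the three balls. Take $u'$ with $\|u'-u\|=r/2$, and for $0<h\le r/4$ put

$$\Delta(x)=\frac{(h-\|x-u\|)_+-(h-\|x-u'\|)_+}{r},\qquad m_\pm(x)=\Big(1-\frac{\|x-v\|}r\Big)_+\pm\Delta(x).$$

Both characteristics satisfy (1) and (2), and $m_\pm(u)=\pm h/r$. Moreover $E\Delta(U_0)=0$, and $m_+(U_0)$ and $m_-(U_0)$ have the same law.

Condition on $U_1,\dots,U_n$ and on the values $m(U_k)$, $k\le0$. Their joint law is the same under both hypotheses. The output is then Gaussian with covariance $\Sigma$, and the two means differ by $2\sum_{k=1}^n\Delta(U_k)\Gamma_k$. The Kullback–Leibler divergence between the laws of the observations is therefore at most

$$2E\Delta^2(U_0)\,\mathcal I(G)\lesssim h^{2+d}\,\mathcal I(G).$$

If it is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Every estimate then errs by at least $h/r$ with probability at least $3/8$ under one of the hypotheses.

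In case (a) we have $s\lesssim n(\log2s)/s$, so Lemma 2 gives $G$ with $\mathcal I(G)\lesssim n_s$. Take $h=c\min\{1,n_s^{-1/(2+d)}\}$. In case (b), Lemma 2 applied with $\min(s,n)$ gives $\mathcal I(G)\to0$. Take $h=r/4$. □

## 6. Proof of Theorem 2

Write $\theta_t=m(U_t)-Em(U_t)$. The first lemma is also used in §7.

**Lemma 3**

Let $|I|=N$ and $Z=M\theta+\zeta$, where $\theta=(\theta_t)_{t\in I}$, the real matrix $M$ is non-random, and $\zeta$ is independent of $(U_t)_{t\in I}$. Suppose that $\gamma=N^{-1}\operatorname{tr}M>0$, that $E\|Z\|^2\lesssim N\gamma$, and that $h\asymp(N\gamma)^{-1/(2+d)}$ is small enough. Then (3) satisfies $|\hat m-m(u)|\lesssim h$ with probability at least $0.9$. The same is true after an arbitrary change of each $Z_t$ by at most $\gamma h$.

*Proof.* By (1) and (2), $E\theta_0^2\ge c$. Hence $\|M\|_F^2+E\|\zeta\|^2\lesssim N\gamma$, where $\|\cdot\|_F$ is the Frobenius norm. As $N\gamma^2\le\|M\|_F^2$, we also have $\gamma\lesssim1$.

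For $x\in\{0,u,v\}$, let $\pi_x\gtrsim h^d$ be the probability of the event $\|U_t-x\|\le h$. Let $k_t$ be its centred indicator, and $\bar m_x=m(x)+O(h)$ the conditional mean of $m(U_t)$ given the event. With bars over $Z$ and $k$ denoting averages on $I$,

$$\hat\psi(x)-\bar Z=\frac{N^{-1}\sum Z_tk_t-\bar Z\bar k}{\pi_x+\bar k}. \tag{4}$$

The sum $\sum Z_tk_t$ has mean $N\gamma\pi_x(\bar m_x-Em(U_0))$. Its three parts,

$$\sum_t M_{tt}\theta_tk_t,\qquad\sum_{t\ne t'}M_{tt'}\theta_{t'}k_t,\qquad\sum_t\zeta_tk_t,$$

each have variance $O(\pi_xN\gamma)$. For the second, note that two terms are uncorrelated unless they have the same unordered pair of indices. Also $E\bar Z^2\lesssim\gamma$ and $E\bar k^2\le\pi_x/N$.

Since $(N\gamma\pi_x)^{-1/2}\lesssim h$, Chebyshev's inequality shows that with probability at least $0.9$,

$$\hat\psi(x)-\bar Z=\gamma\,[m(x)-Em(U_0)+O(h)]$$

at all three points. The permitted changes move $\hat\psi(x)$ by at most $\gamma h$. Now use (2). □

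The next lemma supplies the exact constant in the threshold.

**Lemma 4**

Let $0<\varepsilon\le1$, $G\in\mathcal G_s$, and let $\ell\ge16s/\varepsilon$ be an integer. There is a complex polynomial $P$ such that $P$ and $PG$ are polynomials of degree at most $\ell$, and

$$P(1)=0,\qquad\|P\|_\infty\le1,\qquad|P(0)|^2\ge c\,e^{-(1+\varepsilon)s^2/\ell}.$$

*Proof.* Put $k=s+1$ and write $A_1=(1-z)A=\prod_{i=1}^k(1-a_iz)$ with $|a_i|\le1$. Let $\ell'=\lfloor(1-\varepsilon/4)\ell\rfloor$, so that $\ell'-k\ge\ell/(1+\varepsilon)$. Choose a positive integer $j$ with $j\ell'+1\le2^j$. Lemma 1 gives a polynomial $\Psi=(1-z)^{jk}\Psi_1$ of degree at most $j\ell'$ with

$$\Psi(0)=1,\qquad\|\Psi\|_\infty^2\le(j\ell'+1)\|\Psi\|_2^2\le2^je^{jk^2/(\ell'-k)}.$$

We may assume that $\Psi_1$ has no zero in the open disc, since replacing a factor $1-bz$, $|b|>1$, by $1-z/\bar b$ reduces the modulus on the circle. For $|z|<1$,

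$$H(z):=\frac1{jk}\sum_{i=1}^k\log|\Psi(a_iz)|\le\frac{(1+\varepsilon)s^2}{2\ell}+C .$$

By Poisson's formula, each function $\log|1-bz|$ with $|b|\le1$ is an average of the functions $\log|1-e^{\mathrm it}z|$. Consequently

$$H(z)=\log|A_1(z)|+\int_{[0,2\pi]}\log|1-e^{\mathrm it}z|\,d\nu(t)$$

for a positive measure $\nu$ of mass $\ell'-k$. Add to $\nu$ the uniform measure of mass $\ell-\ell'\ge\varepsilon\ell/4$. This leaves the integral unchanged.

Split the new measure into $\ell-k$ unit masses carried by consecutive intervals, dividing atoms if necessary. Each interval has length $O(1/\ell)$. Let $t_i$ be the centres of mass, and put

$$P_0(z)=A_1(z)\prod_i(1-e^{\mathrm it_i}z).$$

Let $|z|=1-1/\ell$. The second derivative of $\log|1-e^{\mathrm it}z|$ in $t$ is bounded in modulus by $|1-e^{\mathrm it}z|^{-2}$, and this bound varies by at most a constant factor on each interval. In the Taylor expansions about the $t_i$, the linear terms integrate to zero. Thus

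$$\big|\log|P_0(z)|-H(z)\big|\lesssim\frac1\ell\int_0^{2\pi}\frac{dt}{|1-e^{\mathrm it}z|^2}\lesssim1 .$$

As $\deg P_0\le\ell$, its maximum on the unit circle is at most $(1-1/\ell)^{-\ell}\le4$ times its maximum on $|z|=1-1/\ell$. Since $P_0(0)=1$, the polynomial $P=P_0/\|P_0\|_\infty$ has the required properties. □

**Lemma 5**

Let $P$ be as in Lemma 4, and let $w$ be the measure of $\{|PG|\ge1\}$.

(a) If $w\le1/4$, then $\int\log(1/\chi[PG])\le(1+\varepsilon)s^2/\ell+C\ell w^2+C$.

(b) Let $0<a<1$, and take $\varepsilon=1$ and $\ell=\lceil16s^2/(a\log2s)\rceil$. Then either $w\ge c(\log2s)/s$, or $\chi[PG]\ge cs^{-a}$ on a set of measure at least $1/2$.

*Proof.* We use the Remez inequality of Erdélyi (1992): a trigonometric polynomial of degree $\ell$ which is bounded by 1 outside a set of measure $w\le1/4$ is everywhere bounded by $e^{C\ell w}$, with $C$ absolute. Applied to $|PG|^2$, it gives $\int\log(1+|PG|^2)\le\log2+C\ell w^2$. Jensen's formula and $G(0)=1$ give $\int\log|PG|^2\ge\log|P(0)|^2$. This proves (a).

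If $w<c(\log2s)/s$ with $c$ small enough, the bound in (a) is at most $(a/2)\log2s+C$. Markov's inequality now gives (b). □

*Proof of Theorem 2.* The lower bounds follow from Theorem 1. For the upper bounds take $P$ from Lemma 4, with $\ell<n$. Let $\mathsf B$ and $\mathsf P$ be the $(n-\ell)\times n$ convolution matrices of $PG$ and $P$. Since $P(1)=0$, the observable vector $Y'=((PY)_t)_{\ell<t\le n}$ equals $\mathsf B(\theta+\xi)+\mathsf P\eta$. Put

$$Z=\operatorname{Re}\,\mathsf B^*(\mathsf I+\mathsf B\mathsf B^*)^{-1}Y'.$$

This has the form required in Lemma 3, with $\operatorname{tr}M=\sum\lambda_i/(1+\lambda_i)$, where $\lambda_i$ are the eigenvalues of $\mathsf B\mathsf B^*$. The operator norm of $\mathsf P$ is at most 1, so

$$E\|Z\|^2\lesssim\sum_i\frac{\lambda_i^2+\lambda_i}{(1+\lambda_i)^2}=\operatorname{tr}M .$$

The matrix $\mathsf B\mathsf B^*$ is Toeplitz. Hence $\lambda_i=\int|PG|^2|e_i|^2$, where the Fourier transforms $e_i$ of its orthonormal eigenvectors satisfy $\int|e_i|^2=1$ and $\sum_i|e_i|^2=n-\ell$. By the concavity of $x/(1+x)$,

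$$\operatorname{tr}M\ge(n-\ell)\int\chi[PG].$$

For (a), use Lemma 5(b) with $a=1/2$. If $c_0$ is small, then $\ell\le n/2$, and either alternative gives $\operatorname{tr}M\gtrsim n(\log2s)/s$.

For (b), take $\varepsilon$ small and $\ell=\lfloor(1-\varepsilon)n\rfloor$. If $w\ge n^{-1/2}$, then $\int\chi[PG]\ge n^{-1/2}/2$. Otherwise Lemma 5(a) and Jensen's inequality give $\int\chi[PG]\gtrsim e^{-(1+\varepsilon)s^2/\ell}$. Therefore

$$\operatorname{tr}M\gtrsim\min\{n^{1/2},\,n^{1-\lambda^2(1+\varepsilon)/(1-\varepsilon)-o(1)}\}.$$

Lemma 3 completes both cases, since $\varepsilon$ is arbitrary in (b). □

## 7. Proof of Theorem 3

Throughout, $n$ is large. Every $q\in\mathcal Q_{jk}$ annihilates constants, so we may centre the signals and write $W=\theta+\xi$ and $Y=GW+\eta$. We omit the index $j$ when it is fixed.

On the circle, $0\le F_j\le1$, $\sum_jF_j\le1$, and $\int F_j^k\asymp1/D$ for each fixed $k\ge1$. The moduli of the coefficients of $F_j$ sum to 1. At arc distance $\vartheta$ from $z_j$ we have $F_j\le(\pi/D\vartheta)^2$. Bernstein's bound $\|T'\|_\infty\le\deg T\,\|T\|_\infty$ therefore gives, for a polynomial $T$ of degree $O(L)$,

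$$\|F_j\cdot(T-T(z_j))\|_\infty\lesssim\delta\|T\|_\infty . \tag{5}$$

**Lemma 6**

For $q_1,q_2,q_3\in\mathcal Q_{j2}$ and every $y$,

$$|(F^pq_1^\sharp y)_0|\lesssim\sqrt n\,[q_1y]_2,\qquad|(F^pq_1^\sharp y)_0-(F^pq_1^\sharp q_2^\sharp q_3^\sharp y)_0|\le n^{-30}[q_1y]_2 .$$

*Proof.* The two quantities result from applying to $q_1y$ the filters $F^p(q_1^\sharp/q_1)$ and $F^p(q_1^\sharp/q_1)(1-q_2^\sharp q_3^\sharp)$. These are Laurent polynomials with exponents in $[-pD,pD+6pL]$, so they use only entries counted in $[q_1y]_2$. The first has supremum norm $O(1)$. By (5), $|F^p(1-q_i^\sharp)|=|F(1-q_i)|^p\lesssim\delta^p\le n^{-33}$, so the second has supremum norm $O(n^{-33})$. For each filter, the moduli of the coefficients sum to at most $\sqrt n$ times the supremum norm. □

Let $\Sigma_0$ be the covariance of the Gaussian part of $Y^{(0)}$, that is, of the part due to $\xi$ and $\eta$. Put $\|y\|_*^2=y^T\Sigma_0^{-1}y$. The full covariance is at most $C\Sigma_0$, so

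$$E\|Y^{(t)}\|_*^2\le C(4pD+1)\le n. \tag{6}$$

**Lemma 7**

For each $j$ there are a non-random number $\tau_j>0$ and a non-random Laurent polynomial $\Phi_j$ such that

$$\Pr\{T_{j1}(Y^{(t)})<\tau_j\}\le n^{-2},\qquad E|(\Phi_jY)_t|^2\le n^{13}\tau_j^2,$$

$$|\hat Y_j(t)-(\Phi_jY)_t|\le n^{-24}\tau_j\|Y^{(t)}\|_* .$$

*Proof.* If $T_{j1}(y)=0$, then $L+1$ shifts of $y$ are linearly dependent, which confines $y$ to a proper algebraic set. Thus $T_{j1}(Y^{(0)})>0$ almost surely. Let $\tau>0$ be its lower quantile of order $n^{-2}$. The first claim holds, and the set $\mathcal A=\{y:T_{j1}(y)\le\tau\}$ has probability at least $n^{-2}$.

By Pinsker's inequality, a shift by $y$ changes the law of $Y^{(0)}$ by at most $\|y\|_*/2$ in total variation. If $\|y\|_*=n^{-4}/2$, each of the sets $\mathcal A+ky$, $k=0,\dots,2n^2$, therefore has probability at least $n^{-2}/2$. Two of them must intersect. Hence $ky=y_1-y_2$ for some $k\ge1$ and $y_1,y_2\in\mathcal A$.

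Choose $q_i\in\mathcal Q_{j1}$ with $[q_iy_i]_1\le\tau$. Then $q_1q_2\in\mathcal Q_{j2}$. The moduli of the coefficients of each $q_i$ sum to at most $3\sqrt n$, so $[q_1q_2y]_2\le6\sqrt n\,\tau$. By homogeneity,

$$T_{j2}(y)\le n^5\tau\|y\|_*\qquad\text{for all }y. \tag{7}$$

Now take any $y_1,y_2$ and real $b$, and let $y_3=y_1+by_2$. Apply Lemma 6 to each of the three vectors, with the three corresponding minimizers. The filter $F^pq_1^\sharp q_2^\sharp q_3^\sharp$ is the same each time, so (7) gives

$$|\kappa(y_3)-\kappa(y_1)-b\kappa(y_2)|\le n^{-25}\tau(\|y_3\|_*+\|y_1\|_*+\|by_2\|_*).$$

Expand $y=\sum b_ie_i$ in a fixed basis orthonormal for $\|\cdot\|_*$, and define $\Phi$ by $(\Phi y)_0=\sum b_i\kappa(e_i)$. Adding the $4pD+1\le n/3$ terms one at a time gives $|\kappa(y)-(\Phi y)_0|\le n^{-24}\tau\|y\|_*$, which is the last claim. Together with Lemma 6 and (7), it gives $|(\Phi y)_0|\le n^6\tau\|y\|_*$. The remaining claim follows from (6). □

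Call $j$ *regular* if there is $q_j\in\mathcal Q_{j1}$ such that $q_jG$ is a polynomial of degree at most $L$ and $\|q_jG\|_\infty\le3|G(z_j)|$.

**Lemma 8**

The number of irregular indices is $O(Dn^{-\varepsilon}s^{-1}\log^2n)$.

*Proof.* Let $K=\lfloor L/(12\log n)\rfloor$, and let $b$ run over the at most $2s+1$ zeros of $(1-z)AB$, with multiplicity. For each $b$, discard a nearest point $z_j$. The sum of $|z_j-b|^{-1}$ over the other points is $O(D\log D)$. Hence

$$\sum_b|z_j-b|^{-1}\le K$$

for all but $O(sD(\log n)/K)$ indices. Since $s^2\le n^{1-2\varepsilon}$, this number is within the stated bound.

Let $j$ satisfy the last display. For $T=(1-z)A$ and for $T=(1-z)B$,

$$|T(z)/T(z_j)|\le\prod_b\Big(1+\frac{|z-z_j|}{|z_j-b|}\Big)\le e^{K|z-z_j|}.$$

For $1\le i\le2K$, let $\Theta_i$ be the average of $(z/z_j)^l$ over $0\le l<\lceil6K/i\rceil$. On the circle $|\Theta_i|\le1$, and $|\Theta_i|\le1/3$ if $i\le K|z-z_j|$. The product $\Theta=\prod\Theta_i$ thus satisfies

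$$\Theta(z_j)=1,\qquad|\Theta(z)|\le e^{1-K|z-z_j|},\qquad\deg\Theta\le6K(1+\log2K)\le L/2 .$$

Take $q_j=(1-z)A\Theta/((1-z_j)A(z_j))$. □

*Proof of Theorem 3.* "With high probability" will mean with probability tending to one, uniformly over the systems considered. Define the linear processes

$$\tilde V_j=F_j^{2p}q_j^\sharp Y\quad(j\text{ regular}),\qquad\tilde V_j=F_j^p\Phi_jY\quad(j\text{ irregular}).$$

Let $\mu_j=E|\tilde V_j(t)|^2$, and let $\gamma_j$ be the coefficient of $W_t$ in $(F_j\tilde V_j)(t)$.

Every linear form in $W$ and $\eta$ has sub-Gaussian norm at most $C$ times its standard deviation. We also use Bernstein's moment inequality: a sum of $N$ independent centred variables with sub-exponential norms at most $b$ has $L_k$ norm $O(b(\sqrt{Nk}+k))$ (see Vershynin 2018, Ch. 2). Consider $O(n)$ such variables which are $O(D)$-dependent. Splitting them into $O(D)$ independent families gives

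$$\Big\|\frac1n\times\text{their sum}\Big\|_{L_k}\lesssim b\delta\sqrt{\log n},\qquad k=\lceil2\log n\rceil. \tag{8}$$

A variable exceeds $e$ times its $L_k$ norm in modulus with probability at most $n^{-2}$. Such bounds therefore hold for all $j$ at once with high probability.

*Regular bands.* Let $H_j^2=1+|G(z_j)|^2$. With high probability $|(q_jY)_t|\le H_j\log n$ for all regular $j$ and $1\le t\le n$. This bounds $T_{j1}$ and $T_{j2}$ on every window used. Comparing $\hat q$ with $q_j$ by Lemma 6, we obtain, at all times used by the algorithm,

$$|V_j(t)-\tilde V_j(t)|\le n^{-29}H_j. \tag{9}$$

Applying (5) to $q_j^\sharp$ and $q_j^\sharp G$, whose norms are $O(1)$ and $O(H_j)$, gives

$$\mu_j\asymp H_j^2/D,\qquad\gamma_j=G(z_j)\int F_j^{2p+1}+O(\delta H_j/D). \tag{10}$$

The process $\tilde V_j$ is a moving average of $(W,\eta)$ of length $O(D)$. Hence (8)–(10) give $\Pi_j\asymp H_j^2$ with high probability.

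To evaluate $S_j$, use (4) with $Z=F_j\tilde V_j$, $I=I_1$, $h=r/4\beta$ and $x\in\{0,v\}$. Extend $k_t$ by zero outside $I_1$. Then $\sum Z_tk_t=\sum\tilde V_j(t)\tilde k_t$, where $\tilde k=F_j(1/z)k$ has sub-Gaussian norm $O(D^{-1/2})$. Inequality (8) applies to the centred terms with $b\lesssim H_j/D$, and the sum has mean $|I_1|\gamma_j\pi_x(\bar m_x-Em(U_0))$. With high probability we also have $|\bar k|\lesssim\sqrt{(\log n)/n}$ and $|\bar Z|\lesssim H_j\sqrt{(\log n)/D}$. In view of (9),

$$\frac{DS_j}{\sqrt{\Pi_j}}=\alpha\frac{D\gamma_j}{\sqrt{\Pi_j}}+O(\delta\log n),\qquad\alpha=\bar m_v-\bar m_0\in[\tfrac12,\tfrac32].$$

By (10) this quantity is bounded. Its error term is $o(\sqrt\delta)$. Thus, with high probability, all regular $j$ satisfy

$$\operatorname{Re}(c_j\gamma_j)\asymp|c_j|^2\mu_j\asymp|\rho_j|^2/D, \tag{11}$$

and $|\rho_j|^2\gtrsim\chi[G](z_j)$ whenever $\chi[G](z_j)\ge\sqrt\delta$.

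Apply Lemma 5(b) with $a=\varepsilon/6$, noting that $\chi[G]\ge\chi[PG]$. Either $\{\chi[G]\ge1/2\}$ has measure at least $c(\log2s)/s$, or $\{\chi[G]\ge cs^{-a}\}$ has measure at least $1/2$. Here $cs^{-a}\ge\sqrt\delta$. Each set is invariant under conjugation and consists of $O(s)$ arcs. By Lemma 8, the number of regular $z_j$ in it, divided by $D$, differs from half its measure by

$$O(s/D+1/L+n^{-\varepsilon}s^{-1}\log^2n)=o(1/s).$$

In either case, with high probability,

$$\Lambda\gtrsim(\log2s)/s. \tag{12}$$

*Irregular bands.* By (6) and Lemma 7, with high probability $\|Y^{(t)}\|_*\le n^2$ for $1\le t\le n$, and $T_{j1}(Y^{(\lfloor n/4\rfloor)})\ge\tau_j$ for all $j$. Then

$$|V_j(t)-\tilde V_j(t)|\le n^{-22}\tau_j\le n^{-21}\sqrt{\Pi_j} \tag{13}$$

at all times used, and

$$2\Pi_j\ge\tilde\Pi_j:=\frac D{|I_1|}\sum_{t\in I_1}|\tilde V_j(t)|^2+n^{-2}\tau_j^2 .$$

We claim that $E(D\mu_j/\tilde\Pi_j)\lesssim\log n$. By convexity and stationarity, this expectation is at most

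$$E\frac{\mu_j}{|\tilde V_j(0)|^2+n^{-3}\tau_j^2}. \tag{14}$$

We may assume that $\mu_j>n^{-3}\tau_j^2$. The Gaussian part $V^\circ$ of $\tilde V_j(0)$ is independent of the remainder, and $E|V^\circ|^2\gtrsim\mu_j$. With $T=F_j^p\Phi_j$,

$$E(V^\circ)^2=\int T(z)T(\bar z)(\sigma_\xi^2|G|^2+\sigma_\eta^2).$$

One of $z,\bar z$ lies on the lower half-circle, where $F_j\le(L/D)^2$. The Cauchy–Schwarz inequality and Lemma 7 give

$$|E(V^\circ)^2|\le2\sqrt{\mu_j}\,(L/D)^{2p}n^{13/2}\tau_j=o(\mu_j).$$

Both eigenvalues of the planar covariance of $V^\circ$ are therefore at least $c\mu_j$. Hence $\tilde V_j(0)$ has a planar density bounded by $C/\mu_j$. Integration in polar coordinates bounds (14) by $1+C\log(1+n^3\mu_j/\tau_j^2)$. Since $\mu_j\le n^{13}\tau_j^2$, the claim follows.

By Lemma 8 and Markov's inequality, with high probability

$$\sum_{j\text{ irregular}}(1+D\mu_j/\Pi_j)\le Dn^{-\varepsilon/2}/s .$$

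We also have $|\rho_j|\le\log n$ and $|\gamma_j|\le\|F_j\|_2\|TG\|_2\lesssim\sqrt{\mu_j/D}$. Consequently

$$\sum_{j\text{ irregular}}\big(|c_j\gamma_j|+|c_j|^2\mu_j\log n+|\rho_j|^2/D\big)=o(1/s). \tag{15}$$

*The regression step.* Let $\mathcal F$ be generated by all the noises and by the inputs $U_t$, $t\notin I_2$. The weights $c_j$ and the bandwidth use only observations with $t\le n/2$, so they are $\mathcal F$-measurable. Given $\mathcal F$, the restriction of

$$\tilde Z=\operatorname{Re}\sum_jc_jF_j\tilde V_j$$

to $I_2$ has the form $M\theta+\zeta$, with every diagonal entry of $M$ equal to $\gamma=\operatorname{Re}\sum c_j\gamma_j$. By (11), (12) and (15), $\gamma\asymp\Lambda$ with high probability.

This restriction uses only the values $\tilde V_j(t)$, $1\le t\le n$. Since $\sum F_j^2\le1$, Parseval's identity and the Cauchy–Schwarz inequality give

$$E\Big(\sum_{t\in I_2}\tilde Z_t^2\,\Big|\,\mathcal F\Big)\le n\sum_j|c_j|^2\bar\mu_j,\qquad\bar\mu_j=E\Big(\frac1n\sum_{t=1}^n|\tilde V_j(t)|^2\,\Big|\,\mathcal F\Big).$$

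Conditional expectation does not increase $L_k$ norms. With $k$ as in (8), the $L_k$ norm of $\bar\mu_j$ is thus $O(\mu_j\log n)$ for every $j$, by sub-Gaussianity, and $O(\mu_j)$ for regular $j$, by (8). By (11), (12) and (15), $n\sum|c_j|^2\bar\mu_j\lesssim n\Lambda$ with high probability.

The hypotheses of Lemma 3 therefore hold conditionally, on an event in $\mathcal F$ of probability tending to one. By (9) and (13), with high probability

$$\max_{t\in I_2}|Z_t-\tilde Z_t|\le n^{-19}\le\gamma h .$$

Hence $|\hat m-m(u)|\lesssim(n\Lambda)^{-1/(2+d)}$ with probability at least $0.9-o(1)$, and (12) completes the proof. □

## 8. Concluding remarks

The difficult systems necessarily have a large gain. If $\sum g_i^2$ is bounded by a constant, Lemma 3 with $Z=Y-EY$ gives the rate $n^{-1/(2+d)}$ for every state dimension. Without such a bound, that rate can hold uniformly only for bounded $s$. Theorem 3 shows that it then does hold, however large the gain and however small the stability margin.

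Stationarity is used essentially in Theorem 1(b), where the unobserved initial state masks the response to the observed inputs. That theorem makes no claim about a system started from rest.

For an unknown linear subsystem, we have placed the critical dimension between $n^{1/2-\varepsilon}$ and $(1+\varepsilon)\sqrt{n\log n}$ for every small $\varepsilon>0$. We have not determined whether it is $(1+o(1))\sqrt{n\log n}$, as it is for a known one.
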